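# How Many Sensitivity Parameters Are Enough? A Chebyshev Law for Generalized Causal Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Different sensitivity models give different causal bounds, even when each is given its true sensitivity parameter. We ask which model is best if the shape of the unobserved confounding is unknown. We optimize over all transformation-invariant generalized treatment sensitivity models of Frauen et al. (2024), allowing $m$ parameters. Our criterion is the *overhead*: the worst-case factor by which a correctly calibrated model overstates the possible bias, relative to the best model for the true confounder. For events with probability in $[\alpha,\beta]$, we prove that the smallest overhead is the solution $C\ge1$ of

$$T_m(C)=\sqrt{\frac{\beta(1-\alpha)}{\alpha(1-\beta)}},$$

where $T_m$ is the Chebyshev polynomial, and we construct a model that attains it. The same law holds for expectations of arbitrary, possibly multiple, outcomes if the prevalence restriction is placed on the confounder instead. When both restrictions hold, the $\chi^2$-model is the only $f$-sensitivity model that is optimal for every $\alpha,\beta$. The marginal sensitivity model and Rosenbaum's model have exactly the square of its overhead.

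## 1 Introduction

Causal conclusions from observational data depend on assumptions about what was not measured. Consider a study of ventilation in intensive care. The treatment decision may be driven strongly by a rare comorbidity, or mildly by a common one. The first kind of confounder matters most for rare adverse events and the second for common ones. A sensitivity model has to put both on a single scale $\Gamma$.

Frauen et al. (2024) introduced *generalized treatment sensitivity models* (GTSMs), which make this scale a free choice. A transformation-invariant GTSM may bound any measure of latent distribution shift that does not increase when the confounder is coarsened. Their framework NeuralCSA computes bounds under such models for many causal queries. In a semi-synthetic experiment, they calibrated six models with oracle parameters and obtained interval lengths between 0.31 and 0.83. They attributed the differences to how well each model fits the data-generating process, and left a systematic comparison open.

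An analyst does not know that process. We therefore ask: **is there a sensitivity model that is nearly as tight as the best one, whatever the confounder is? If one parameter is not enough, how many are needed?**

Our **contributions** are: (1) We determine the exact minimax overhead among all transformation-invariant GTSMs with $m$ parameters, for every $m$, and give an optimal model in closed form. (2) We compute the overhead of established models and characterize the $\chi^2$-model by its optimality. (3) We obtain sharp results for interval length, for additive error, and for means of log-concave outcomes.

## 2 Related work

**Bounds under a given model:** Common choices are the marginal sensitivity model (MSM; Tan, 2006), Rosenbaum's model (Rosenbaum, 1987), and $f$-sensitivity models (Jin et al., 2022). Bounds have been derived analytically (Yadlowsky et al., 2022; Dorn & Guo, 2023) and computed with neural networks (Frauen et al., 2024; Javurek et al., 2026). These works take the model as an input.

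**Comparisons between models:** Inclusions between the MSM and Rosenbaum's model are known (Zhao et al., 2019; Dalal & Tchetgen Tchetgen, 2025). Huang & Pimentel (2025) give a sufficient condition for a variance-based model to yield narrower bounds than the MSM. Jin et al. (2022) and Zhang & Zhao (2022) show by example that average-case constraints can be more informative than worst-case ones. These results compare particular models and give no lower bound over all models.

**Summarizing a distribution shift by a few numbers:** ROC curves characterize the information order on pairs of distributions (Blackwell, 1953). Hack et al. (2022) show that no finite family of strictly monotone functions characterizes majorization. Approximating cone orders with fewer criteria is studied in arXiv:2612.42036. Closest in spirit are Gomez et al. (2025), who evaluate numerically what is lost when a privacy trade-off curve is reported through one or two parameters.

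Our lower bound adapts the "standard example" of order dimension (Dushnik & Miller, 1941). Errors of order $m^{-2}$ are familiar from polygonal approximation of convex functions (Rote, 1992). To our knowledge, the minimax problem below, its exact value, and the optimal models are new.

## 3 Mathematical background

**Notation:** For a real random variable $W$, $W^\downarrow$ is its nonincreasing rearrangement on $(0,1)$. Suprema and infima of random variables are essential ones. We write $\sigma(t)=\sqrt{t(1-t)}$. The Chebyshev polynomial is defined by $T_m(\cosh\theta)=\cosh(m\theta)$.

### 3.1 Problem setup

**Data-generating process:** We have covariates $X$, a binary treatment $A$, outcomes $Y\in\mathbb R^{d_y}$, and an unobserved $U$ of arbitrary finite dimension. We fix $x$ and $a$ and set

$$\pi=\mathbb P(a\mid x),\qquad P=\mathbb P(U\mid x,a),\qquad P'=\mathbb P(U\mid x,A\ne a).$$

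**Assumption 1.** *Consistency holds, $Y(a)\perp\!\!\!\perp A\mid X,U$, $0<\pi<1$, and $P'\ll P$.*

A *confounder* $U$ means such a pair $(P,P')$. Its odds ratio is $\rho_U=dP'/dP$. An *outcome mechanism* is a conditional distribution of $Y$ given $U$ that reproduces $\mathbb P_{\rm obs}(Y\mid x,a)$. Unless indicated otherwise, probabilities and expectations are conditional on $x,a$.

**Causal queries:** A query is given by an integrable function $Z=\zeta(Y)$. This covers means and joint events of several outcomes. Under Assumption 1,

$$Q=\mathbb E[\zeta(Y(a))\mid x]=\mathbb E[Z]+(1-\pi)\,\mathbb E[(\rho_U-1)Z].\tag{1}$$

Let $b(U,Z)$ be the supremum of $\mathbb E[(\rho_U-1)Z]$ over outcome mechanisms with $\rho_UZ$ integrable. Up to the factor $1-\pi$, this is the largest bias that $U$ can cause. Lower bounds correspond to replacing $Z$ by $-Z$.

For other treatment types, our results apply to the single-arm problem solved in Stage 2 of NeuralCSA. For continuous treatments, one sets $\pi=0$ and $P'=\mathbb P(U\mid x)$.

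### 3.2 Sensitivity models

**Definition 1.** *An $m$-parameter model is a tuple $\mathcal D=(\mathcal D_1,\dots,\mathcal D_m)$ of $[0,\infty]$-valued functionals of confounders that are transformation-invariant, that is, $\mathcal D_j(\tau(U))\le\mathcal D_j(U)$ for every measurable map $\tau$. At parameters $\Gamma_1,\dots,\Gamma_m$, it admits every confounder $V$ with $\mathcal D_j(V)\le\Gamma_j$ for all $j$, together with every outcome mechanism.*

For $m=1$, these are the transformation-invariant GTSMs. A GTSM that constrains both arms is covered by taking the maximum of its two functionals. We assume no continuity or convexity.

**Sensitivity models from the literature:** The MSM uses $\max\{\sup\rho_U,1/\inf\rho_U\}$. Rosenbaum's model uses $\sup\rho_U/\inf\rho_U$. An $f$-model uses $\mathbb E f(\rho_U)$ for a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, extended to $0$ by its limit. This is the one-directional version of Jin et al. (2022, Remark 2). The $\chi^2$-model has $f(r)=(r-1)^2$.

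## 4 The overhead of a sensitivity model

**Motivation:** To separate the choice of a model from the choice of its parameters, we follow Frauen et al. (2024) and use the oracle values $\Gamma_j^*=\mathcal D_j(U)$. The sharp upper bound is then $\mathbb E[Z]+(1-\pi)B_{\mathcal D}(U,Z)$, where

$$B_{\mathcal D}(U,Z)=\sup\{b(V,Z):\ \mathcal D_j(V)\le\mathcal D_j(U)\text{ for all }j\}.$$

We analyze this quantity through the *imbalance curve*

$$g_U(t)=\int_0^t\big(\rho_U^\downarrow(r)-1\big)\,dr=\max\Big\{\int\psi\,d(P'-P):\ 0\le\psi\le1,\ \int\psi\,dP=t\Big\}.\tag{2}$$

The second equality is the Neyman–Pearson lemma. Thus $g_U(t)$ is the largest difference between arms in the prevalence of a hidden binary trait that has prevalence $t$ in arm $a$. The curve is concave and vanishes at $0$ and $1$. By Eq. (2), $g_{\tau(U)}\le g_U$, so every increasing functional of $g_U$ is transformation-invariant.

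**Lemma 1.** *Let $S(z)=\mathbb P(Z>z)$. Then $b(U,Z)\le\int g_U(S(z))\,dz$. If $\rho_U$ or $Z$ is bounded, equality holds, and $b(U,Z)$ is the minimum of $B_{\mathcal D}(U,Z)$ over all models.*

Hence $b(U,Z)$ is what the best model for the true confounder would report.

**Definition 2 (Overhead).** *The overhead of $\mathcal D$ on a class of pairs $(U,Z)$ is the smallest $C$ such that $B_{\mathcal D}(U,Z)\le C\,b(U,Z)$ on that class.*

Transformation-invariance is what makes this a nontrivial problem. Without it, we could take an injection $\iota$ from curves into $(0,1)$, and the two functionals $\iota(g_U)$ and $1-\iota(g_U)$ would have overhead one.

**Definition 3 (Regularity).** *Fix $0<\alpha<\beta<1$. A bounded random variable is regular if it equals its supremum with probability at least $\alpha$ and its infimum with probability at least $1-\beta$. A confounder is regular if $\rho_U$ is.*

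Indicators of events with probability in $[\alpha,\beta]$ are regular, as are outcomes winsorized at the corresponding quantiles. For $\alpha=1-\beta=\varepsilon$, a discrete confounder is regular if each category has probability at least $\varepsilon$. We consider three settings:

- **(Q)** regular queries and arbitrary confounders;
- **(C)** regular confounders and arbitrary integrable queries;
- **(CQ)** regular confounders and regular queries.

Throughout, we write

$$K=\sqrt{\frac{\beta(1-\alpha)}{\alpha(1-\beta)}},\qquad \Theta=\operatorname{arccosh}K,\qquad C_m=\cosh(\Theta/m).$$

Thus $T_m(C_m)=K$. If $\alpha=1-\beta=\varepsilon$, then $K=(1-\varepsilon)/\varepsilon$.

## 5 Optimal sensitivity models

We first construct a model (Sec. 5.1) and show that it is optimal (Sec. 5.2). We then turn to established models (Sec. 5.3) and to other criteria (Sec. 5.4). All proofs are in Appendix A.

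### 5.1 The Chebyshev model

Let $\kappa=\sqrt{\alpha\beta/((1-\alpha)(1-\beta))}$. For $\theta\in[0,\Theta]$, define

$$H(\theta)=\frac{\kappa}{\kappa\cosh\theta+\cosh(\Theta-\theta)},\qquad t(\theta)=H(\theta)\cosh\theta.\tag{3}$$

The odds of $t(\theta)$ are $\kappa\cosh\theta/\cosh(\Theta-\theta)$. They increase strictly from $\kappa/K$ to $\kappa K$, so $t(\theta)$ increases from $\alpha$ to $\beta$. With $\Delta=\Theta/m$, set

$$G_j(t(\theta))=H(\theta)\sqrt{\cosh\big(2\theta-(2j-1)\Delta\big)},\qquad j=1,\dots,m.\tag{4}$$

Extend $G_j$ linearly to $[0,\alpha]$ and $[\beta,1]$ with $G_j(0)=G_j(1)=0$. The **Chebyshev model** is

$$\mathcal D_j(U)=\sup_t\ \frac{g_U(t)}{G_j(t)},\tag{5}$$

where $t$ ranges over $[\alpha,\beta]$ in settings (Q) and (CQ), and over $(0,1)$ in setting (C).

**Interpretation:** On $[\alpha,\beta]$, each $G_j^2$ is a quadratic polynomial in $t$, like the Bernoulli variance. Each parameter is therefore a largest standardized difference of a hidden binary trait, with its own variance function.

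### 5.2 Theoretical guarantees

**Theorem 1 (Chebyshev law).** *In each of the settings (Q), (C), and (CQ), and for every $m\ge1$, the smallest overhead of an $m$-parameter model is $C_m$. The Chebyshev model attains it.*

*The lower bound already holds for threshold events of any one fixed continuous outcome, and for confounders with at most $m+1$ levels and odds ratios arbitrarily close to one.*

**Implications:** Overhead at most $C>1$ requires exactly

$$\big\lceil\operatorname{arccosh}K\,/\operatorname{arccosh}C\big\rceil$$

parameters. Letting $K\to\infty$ shows that, without any regularity, every model with finitely many parameters has infinite overhead. The lower bound also applies to models chosen after seeing the outcome distribution.

The proof shows that the guarantee holds for the explicit bound

$$Q\le\mathbb E[Z]+(1-\pi)\int\min_j\Gamma_jG_j(S(z))\,dz,\tag{6}$$

so no Stage 2 optimization is needed. Overestimating the parameters by a factor of at most $c$ multiplies the guarantee by at most $c$.

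**Intuition:** Consider $m+1$ hidden binary traits. Each parameter can single out only one of them as the strongest. Some trait is therefore admitted by the model whenever the other $m$ are present, even if it is absent itself. The hardest instance makes this false admission equally costly for every trait. This happens when the prevalences are equally spaced in $\theta$, and the cost is then $\cosh\Delta$.

### 5.3 Established sensitivity models

**Theorem 2.** *In setting (CQ), the following hold.*

1. *The $\chi^2$-model has the optimal one-parameter overhead $K$ for every $\alpha<\beta$.*
2. *An $f$-model has this property only if $f(r)=\lambda(r-1)^2+\lambda'(r-1)$ with $\lambda>0$.*
3. *The MSM and Rosenbaum's model both have overhead exactly $K^2$.*
4. *Let $\alpha=1-\beta$. Impose simultaneously the MSM, Rosenbaum's model, the total variation model, and any finite number of $f$-models with $f''(1)>0$, each at its own oracle parameter. The overhead is still at least $K$.*

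Part 4 also holds for the two-directional $f$-models of Frauen et al. (2024). Their six models together are thus no better in the worst case than one well-chosen parameter.

### 5.4 Other criteria and queries

Definition 2 compares each endpoint separately. We define the *length overhead* by instead comparing $B_{\mathcal D}(U,Z)+B_{\mathcal D}(U,-Z)$ with $b(U,Z)+b(U,-Z)$.

**Theorem 3.**

1. ***Interval length.** In setting (CQ) with $\alpha=1-\beta$, the smallest one-parameter length overhead is $\sqrt K$, and the $\chi^2$-model attains it. With $m$ parameters, the optimal value lies in $[C_{m'},2C_{m'}]$ for $m'=2m$.*
2. ***Additive error.** Over all confounders and all queries with values in $[0,1]$, the smallest value of $\sup(B_{\mathcal D}-b)$ among $m$-parameter models is $1/(m+1)$.*
3. ***Log-concave outcomes.** Over regular confounders and queries $Z$ with a log-concave density, the smallest one-parameter overhead is*

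$$K_{\rm lc}=\sqrt{\frac{\omega(\beta)}{\omega(\alpha)}},\qquad \omega(s)=\frac{(1-s)\log(1-s)}{s\log s}.$$

For $\alpha=1-\beta=\varepsilon\to0$, we have $K_{\rm lc}\sim\log(1/\varepsilon)$, whereas $K\sim1/\varepsilon$. A single parameter thus costs far less for means of log-concave outcomes than for general distributional queries.

## 6 Numerical illustration

Table 1 evaluates our formulas.

**Table 1:** Overhead in setting (CQ) with $\alpha=1-\beta=\varepsilon$.

| Sensitivity model | Parameters | $\varepsilon=0.1$ | $\varepsilon=0.05$ | $\varepsilon=0.01$ |
|---|---|---|---|---|
| MSM or Rosenbaum | 1 | 81 | 361 | 9801 |
| $\chi^2$ (optimal) | 1 | 9 | 19 | 99 |
| All six models of Frauen et al. jointly | 6 | ≥ 9 | ≥ 19 | ≥ 99 |
| Chebyshev (optimal) | 2 | 2.24 | 3.16 | 7.07 |
| Chebyshev (optimal) | 3 | 1.5 | 1.83 | 3 |
| Chebyshev (optimal) | 6 | 1.12 | 1.19 | 1.41 |

**Conclusion.** No sensitivity model fits every confounder, and the unavoidable loss can be computed exactly. With one parameter, our results give a minimax justification for the $\chi^2$-model. Two or three parameters reduce the loss substantially if they are designed jointly, while combining the usual models need not help.

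## A Proofs

We say that $V$ is *admitted at* $U$ if $\mathcal D_j(V)\le\mathcal D_j(U)$ for all $j$.

### A.1 Proof of Lemma 1

This is the classical Hardy–Littlewood rearrangement argument. We have $Z=\int(\mathbf 1\{Z>z\}-\mathbf 1\{0>z\})\,dz$ and $\mathbb E[\rho_U-1]=0$. Fubini's theorem gives

$$\mathbb E[(\rho_U-1)Z]=\int\mathbb E[(\rho_U-1)\mathbf 1\{Z>z\}]\,dz.$$

The integrand is at most $g_U(S(z))$, by Eq. (2) with $\psi(u)=\mathbb P(Z>z\mid u)$.

For equality, take $(\rho_U,Z)=(\rho_U^\downarrow(N),Z^\downarrow(N))$ with $N$ uniform. Draw $U$ given $\rho_U$, and $Y$ given $Z$, from their conditional laws. This defines an outcome mechanism, and $\rho_UZ$ is integrable if either factor is bounded. Since $\{Z>z\}=\{N<S(z)\}$ almost surely, the integrand equals $g_U(S(z))$.

Every model admits $U$ at $U$, so $B_{\mathcal D}\ge b$. The model $\mathcal D(V)=\sup_t(g_V(t)-g_U(t))$ admits at $U$ only confounders with $g_V\le g_U$. It therefore attains $b(U,Z)$. ∎

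In particular, $b(U,Z)=g_U(t)$ if $Z$ is the indicator of an event of probability $t$.

### A.2 Proof of Theorem 1

We proceed in four steps. Step 1 describes straight lines in the coordinates of Eq. (3). Step 2 proves the upper bound. Steps 3 and 4 prove the lower bound.

**Step 1 (lines).** For $\phi\in[0,\Theta]$, let

$$\ell_\phi(t)=\frac{\sinh(\Theta-\phi)\,t+\sinh(\phi)\,\kappa(1-t)}{\sinh\Theta}.$$

An affine function that is nonnegative on $[0,1]$ is a nonnegative combination of $t$ and $1-t$. The ratio $\sinh\phi/\sinh(\Theta-\phi)$ takes every value in $[0,\infty]$. Hence every such function equals $\lambda\ell_\phi$ for some $\lambda\ge0$ and $\phi\in[0,\Theta]$.

By Eq. (3), $t(\theta)=H(\theta)\cosh\theta$ and $\kappa(1-t(\theta))=H(\theta)\cosh(\Theta-\theta)$. It follows that

$$\ell_\phi(t(\theta))=H(\theta)\cosh(\theta-\phi),\tag{7}$$

because both sides solve $y''=y$ as functions of $\phi$ and agree at $\phi=0$ and $\phi=\Theta$.

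**Step 2 (upper bound).** The identity $\cosh(2u)\cosh(2v)=\cosh^2(u-v)+\sinh^2(u+v)$ implies

$$\cosh(u-v)\le\sqrt{\cosh(2u)\cosh(2v)}\le\cosh(u-v)\cosh(u+v).\tag{8}$$

Let $g\ge0$ be concave on $[0,1]$. Put $\gamma_j=\sup_{[\alpha,\beta]}g/G_j$ and $c_j=(j-\tfrac12)\Delta$, and fix $t=t(\theta)$. By Step 1, a supporting line of $g$ at $t$ has the form $\lambda\ell_\phi$. Thus $g\le\lambda\ell_\phi$ everywhere, with equality at $t$.

Eq. (7) and the left inequality in Eq. (8) give

$$\gamma_j\le\sup_{\theta'}\frac{\lambda\cosh(\theta'-\phi)}{\sqrt{\cosh(2\theta'-2c_j)}}\le\lambda\sqrt{\cosh(2\phi-2c_j)}.$$

The right inequality in Eq. (8) then gives

$$\gamma_jG_j(t)\le\lambda H(\theta)\cosh(\theta-\phi)\cosh(\theta+\phi-2c_j)=g(t)\cosh(\theta+\phi-2c_j).\tag{9}$$

The number $\theta+\phi$ lies in $[0,2m\Delta]$, so it is within $\Delta$ of one of the points $2c_j=(2j-1)\Delta$. Therefore

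$$\min_j\gamma_jG_j(t)\le C_m\,g(t)\qquad\text{for all }t\in[\alpha,\beta].\tag{10}$$

Now take $g=g_U$, and let $V$ be admitted at $U$ in the Chebyshev model.

In settings (Q) and (CQ), we have $\mathcal D_j(U)=\gamma_j$. Hence $g_V\le\min_j\gamma_jG_j\le C_mg_U$ on $[\alpha,\beta]$. A regular $Z$ has $S(z)\in[\alpha,\beta]\cup\{0,1\}$, so Lemma 1 yields $b(V,Z)\le C_m\,b(U,Z)$.

In setting (C), $g_U$ is linear on $[0,\alpha]$ and on $[\beta,1]$, as is each $G_j$. The ratios $g_U/G_j$ are thus constant on each of these intervals. Consequently, $\mathcal D_j(U)=\gamma_j$ still holds and Eq. (10) extends to $[0,1]$. Lemma 1 now applies to every integrable $Z$.

**Step 3 (pigeonhole).** Consider a concave polygon with vertices

$$(0,0),\ (t_0,h_0),\ \dots,\ (t_n,h_n),\ (1,0)$$

and all slopes greater than $-1$. It is the imbalance curve of a confounder $W$ on $\{0,\dots,n+1\}$. Indeed, give level $i$ the probability $t_i-t_{i-1}$, where $t_{-1}=0$ and $t_{n+1}=1$, and let $\rho_W(i)$ be one plus the corresponding slope.

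For $I\subseteq\{0,\dots,n\}$, let $W_I=\#\{i\in I:i<W\}$. This merges adjacent levels, so the curve of $W_I$ is the polygon that keeps only the interior vertices indexed by $I$. If $I\subseteq J$, then $W_I$ is a function of $W_J$.

*Claim.* If $I_0,\dots,I_m$ are disjoint, then every $m$-parameter model admits $W_{I_k}$ at $W_{I_k^c}$ for some $k$.

For each $j$, choose an index $k(j)$ that maximizes $\mathcal D_j(W_{I_k})$. There are $m$ choices and $m+1$ indices, so some $k$ is never chosen. Then $I_{k(j)}\subseteq I_k^c$ for every $j$, and transformation-invariance gives

$$\mathcal D_j(W_{I_k})\le\mathcal D_j(W_{I_{k(j)}})\le\mathcal D_j(W_{I_k^c}).$$

This proves the claim.

**Step 4 (lower bound).** Take $n=m$, $t_i=t(i\Delta)$, and $h_i=\eta H(i\Delta)$ with $0<\eta<1/\kappa$.

The line through the two neighbors of vertex $i$ is $\eta\,\ell_{i\Delta}/\cosh\Delta$. For interior neighbors, this follows from Eq. (7). For the neighbors $(0,0)$ and $(1,0)$, it follows from $\ell_0(0)=\ell_\Theta(1)=0$. By Eq. (7), this line has height $h_i/C_m$ at $t_i$.

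Every vertex thus lies above the chord of its neighbors, so the polygon is concave. Its first slope is $\eta$ and its last slope is $-\eta\kappa>-1$.

Apply the claim with $I_k=\{k\}$. For some $k$, the confounder $V=W_{\{k\}}$ is admitted at $U=W_{\{k\}^c}$. The confounder $U$ is regular, has $m+1$ levels, and has odds ratios in $[1-\eta\kappa,1+\eta]$. If $Z$ is the indicator of any event of probability $t_k\in[\alpha,\beta]$, then

$$B_{\mathcal D}(U,Z)\ge g_V(t_k)=h_k=C_m\,g_U(t_k)=C_m\,b(U,Z)>0.$$

This pair belongs to (CQ), and hence to all three settings. ∎

### A.3 Proof of Theorem 2

Let $\Lambda_s(t)=\min(s,t)-st$. For regular $U$, the finite measure $\mu=-d\rho_U^\downarrow$ is supported on $[\alpha,\beta]$, and

$$\rho_U^\downarrow(r)-1=\int(\mathbf 1\{r<s\}-s)\,\mu(ds)\ \text{ a.e.},\qquad g_U=\int\Lambda_s\,\mu(ds).\tag{11}$$

For $0<c<\sqrt{(1-s)/s}$, let $U_{s,c}$ be the binary confounder with curve $c\Lambda_s/\sigma(s)$. Its $\chi^2$-divergence is $c^2$.

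**Part 1.** Let $V$ be admitted at $U$. The Cauchy–Schwarz and Minkowski inequalities give

$$g_V(t)\le\sigma(t)\|\rho_V-1\|_2\le\sigma(t)\|\rho_U-1\|_2\le\int\sigma(s)\sigma(t)\,\mu(ds).\tag{12}$$

For $\alpha\le s\le t\le\beta$, we have

$$\frac{\sigma(s)\sigma(t)}{\Lambda_s(t)}=\sqrt{\frac{t(1-s)}{s(1-t)}}\le K,\tag{13}$$

and the left side is symmetric in $s$ and $t$. Hence $g_V\le Kg_U$ on $[\alpha,\beta]$. By Lemma 1 and Theorem 1, the overhead is $K=C_1$.

**Part 2.** Suppose that $\mathcal D=\mathbb Ef(\rho)$ has overhead $K$ for every $\alpha<\beta$. Let $s\ne t$, and suppose that $U_{t,c'}$ is admitted at $U_{s,c}$. Take $\{\alpha,\beta\}=\{s,t\}$ and an event of probability $t$. Equality holds in Eq. (13), so

$$c'\sigma(t)\le Kc\Lambda_s(t)/\sigma(s)=c\,\sigma(t).$$

Thus $c'>c$ implies $\mathcal D(U_{t,c'})>\mathcal D(U_{s,c})$. Let $c'\downarrow c$, use the continuity of $f$, and exchange $s$ and $t$. This shows that $\mathcal D(U_{s,c})$ depends only on $c$.

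A binary confounder with odds ratios $1+p$ and $1-q$ has probabilities $q/(p+q)$ and $p/(p+q)$, and $c^2=pq$. Dividing its $f$-divergence by $pq$, we find a function $\Phi$ with

$$\frac{f(1+p)/p+f(1-q)/q}{p+q}=\Phi(pq)\qquad\text{for all }p>0,\ 0<q<1.$$

Letting $q\downarrow0$ shows that $\lambda=\Phi(0+)$ exists and that $f(1+p)=f'_-(1)p+\lambda p^2$. In particular, $f$ is differentiable at $1$. Letting $p\downarrow0$ then gives $f(1-q)=-f'(1)q+\lambda q^2$. The strict inequality above forces $\lambda>0$.

**Part 3.** Write $\sup\rho_U=1+p$ and $\inf\rho_U=1-q$. In either model, an admitted $V$ satisfies $\sup\rho_V\le1+p$ or $\inf\rho_V\ge1-q$. Hence $g_V(t)\le\max\{pt,\,q(1-t)\}$.

Regularity gives $p=g_U(\alpha)/\alpha$ and $q=g_U(\beta)/(1-\beta)$. For $t\in[\alpha,\beta]$, concavity gives

$$g_U(\alpha)\le g_U(t)\frac{1-\alpha}{1-t},\qquad g_U(\beta)\le g_U(t)\frac\beta t.$$

Both $pt$ and $q(1-t)$ are therefore at most $K^2g_U(t)$.

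For the lower bound, let $U$ be binary with $\rho_U=\delta$ on an event of probability $1-\beta$. Then $g_U(\alpha)\le\alpha(1-\beta)/\beta$. As $\delta\downarrow0$, both oracle parameters diverge, so any fixed binary $V$ with positive odds ratios is eventually admitted. Such a $V$ can have $g_V(\alpha)$ arbitrarily close to $1-\alpha$. The ratio thus approaches $K^2$.

**Part 4.** Write $\varepsilon=\alpha$, and let $\xi$ be a centered Bernoulli$(\varepsilon)$ variable. Evaluate any listed functional at $\rho=1+\eta\xi$. As $\eta\to0$ from either side, it exceeds its value at $\eta=0$ by $d|\eta|^k(1+o(1))$, with the same $d>0$ on both sides. Here $k=1$ for the MSM, Rosenbaum's model, and total variation, and $k=2$ if $f''(1)>0$. This form of expansion persists after taking the maximum with $\mathbb Ef(1/\rho)$.

Fix $0<c<1$. For small $\eta>0$, the confounder with $\rho_V=1+c\eta\xi$ is then admitted at the one with $\rho_U=1-\eta\xi$, by all functionals at once. We have $g_V(\varepsilon)=c\eta\varepsilon(1-\varepsilon)$ and $g_U(\varepsilon)=\eta\varepsilon^2$. The ratio is $cK$, and we let $c\uparrow1$. ∎

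### A.4 Proof of Theorem 3

**Part 1.** Write $\varepsilon=\alpha$ and $\tilde g_U(t)=g_U(t)+g_U(1-t)$. By Lemma 1, $b(U,Z)+b(U,-Z)=\int\tilde g_U(S(z))\,dz$. Direct calculation gives

$$\Lambda_s(t)+\Lambda_s(1-t)=\min(s,1-s,t,1-t)=:r.$$

*One parameter, upper bound.* For $s,t\in[\varepsilon,1-\varepsilon]$, we have $2\sigma(s)\sigma(t)\le\sigma(r)\le\sqrt K\,r$. By Eq. (12), every $V$ admitted by the $\chi^2$-model satisfies $g_V\le\frac12\sqrt K\,\tilde g_U$ on this interval. Adding the two endpoint bounds gives length overhead at most $\sqrt K$.

*One parameter, lower bound.* Fix a small $c$ and abbreviate $U_s=U_{s,c}$. Suppose that both $U_\varepsilon$ and $U_{1-\varepsilon}$ are admitted at $U_{1/2}$. For an event of probability $\varepsilon$, the length is then at least $2c\sigma(\varepsilon)$, against a benchmark of $2c\varepsilon$.

Otherwise, $U_{1/2}$ is admitted at $U_\varepsilon$ or at $U_{1-\varepsilon}$. For an event of probability $1/2$, the length is then at least $c$, against a benchmark of $c\varepsilon/\sigma(\varepsilon)$. Both ratios equal $\sqrt K$.

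*General $m$, upper bound.* Use Eq. (4) with $2m$ in place of $m$, and define $\mathcal D_j(U)=\sup_{[\alpha,\beta]}\tilde g_U/G_j$ for $j\le m$ only. Here $\kappa=1$ and $t(\Theta/2)=1/2$.

At $t\le1/2$, the symmetric concave function $\tilde g_U$ has a supporting line with nonnegative slope. Hence we may take $\theta,\phi\le\Theta/2$ in Eq. (9), and some $j\le m$ satisfies $|\theta+\phi-2c_j|\le\Theta/(2m)$. By symmetry, every admitted $V$ has $g_V\le\tilde g_V\le C_{2m}\tilde g_U$ on all of $[\alpha,\beta]$. Adding the two endpoint bounds gives $2C_{2m}$.

*General $m$, lower bound.* Take the polygon of Step 4 for $2m$. Apply the claim of Step 3 to $I_k=\{k,2m-k\}$ for $k=0,\dots,m$. The two indices are equal or nonadjacent, and $t_{2m-k}=1-t_k$. Deleting them therefore divides the height by $C_{2m}$ at both $t_k$ and $1-t_k$. An event of probability $t_k$ gives the bound.

**Part 2.** The function $R_U(t)=t+g_U(t)$ is continuous and nondecreasing from $0$ to $1$. Define

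$$\mathcal D_j(U)=1-\min\{t:R_U(t)\ge j/(m+1)\},\qquad j=1,\dots,m.$$

If $V$ is admitted at $U$, then $R_V(t)\ge j/(m+1)$ implies $R_U(t)\ge j/(m+1)$ for $j=0,\dots,m$. Hence $g_V-g_U\le1/(m+1)$, and Lemma 1 gives the upper bound.

For the lower bound, take

$$t_i=\delta^{m+1-i},\qquad t_i+h_i=\frac{(i+1)(1-\delta)}{m+1},\qquad i=0,\dots,m.$$

For small $\delta>0$, the polygon $R$ through $(0,0)$, the points $(t_i,t_i+h_i)$, and $(1,1)$ has positive decreasing slopes. Step 3 thus applies with $I_k=\{k\}$. After deleting vertex $k$, the height at $t_k$ is at most $R(t_{k-1})+t_k/t_{k+1}=R(t_{k-1})+\delta$. The additive error for an event of probability $t_k$ is therefore at least $(1-\delta)/(m+1)-\delta$. Let $\delta\downarrow0$.

**Part 3.** Let $L_Z(s)=\int_0^s(Z^\downarrow(r)-\mathbb EZ)\,dr$. The coupling in Lemma 1 and Eq. (11) give $b(U,Z)=\int L_Z\,d\mu$ for regular $U$. A standard exponential variable has curve $L_+(s)=-s\log s$, and its negative has curve $L_-(s)=L_+(1-s)$. Thus $\omega=L_-/L_+$. Put $w=\sqrt{L_+L_-}$.

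*Monotonicity.* A log-concave density has a nondecreasing hazard rate $h$ (Bagnoli & Bergstrom, 2005). For any $c>0$,

$$s\,(L_Z-cL_+)''(s)=c-1/h(Z^\downarrow(s))$$

is therefore nonincreasing in $s$. So $L_Z-cL_+$ is first convex and then concave, and it vanishes at $0$ and $1$. If such a function is positive at $s$, it is positive on $[s,1)$. Hence $L_Z/L_+$ is nondecreasing, and in particular so is $\omega$. Applying this to $-Z$ shows that $L_Z/L_-$ is nonincreasing.

For $r_Z=L_Z/w$, this says that $r_Z\sqrt\omega$ is nondecreasing and $r_Z/\sqrt\omega$ is nonincreasing. Consequently,

$$v_Z:=\max_{[\alpha,\beta]}r_Z\le K_{\rm lc}\min_{[\alpha,\beta]}r_Z.$$

*Upper bound.* Define $\mathcal D(V)=\sup_Zv_Z^{-1}\int g_V(\mathbb P(Z>z))\,dz$, where the supremum is over all log-concave densities. For regular $U$, we have $\mathcal D(U)\le\int w\,d\mu$. Every admitted $V$ thus satisfies

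$$b(V,Z)\le v_Z\int w\,d\mu\le K_{\rm lc}\int L_Z\,d\mu=K_{\rm lc}\,b(U,Z).$$

*Lower bound.* For small $\eta>0$, take binary confounders $U$ and $V$ with curves $\eta\Lambda_\alpha/w(\alpha)$ and $\eta\Lambda_\beta/w(\beta)$. For standard exponential $Z$,

$$b(U,Z)=K_{\rm lc}\,b(V,Z),\qquad b(V,-Z)=K_{\rm lc}\,b(U,-Z).$$

Every one-parameter model admits one of the two confounders at the other. ∎

## B Discussion on limitations and future work

**Limitations:** Our results concern population bounds at oracle parameters. They do not address estimation, or the effort of eliciting several parameters. The overhead is a worst-case ratio and can be attained where the benchmark bias is small; Theorem 3(2) gives the additive counterpart. An analyst who knows the shape of the confounding can do better than the minimax model. Our guarantees concern one treatment arm at a time.

**Future work:** For $m\ge2$, we determine the optimal length overhead only up to a factor of two, and we do not determine the optimal overhead for log-concave outcomes. It also remains open how many parameters are needed to serve both arms of a treatment contrast at once.
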